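# A Short Proof of the Coding Theorem for Stealth Communication with Vanishing Power over Binary Symmetric Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The achievability theorem of Lentner and Kramer for stealth communication over binary symmetric channels, with i.i.d. random codes of energy $an^\alpha$, $0<\alpha<1$, is proved by two applications of Jensen's inequality. The first bounds the receiver's error probability and the warden's divergence at once. The second expresses this bound through the mutual information, uniformly in the input distribution, so that vanishing power needs no coding analysis of its own. One further derivative recovers the original error exponent and improves the resolvability exponent.

## I. Introduction

In covert communication, Alice sends a message to Bob while a warden, Warren, tries to tell her signal from silence. Typically the number of bits she can hide grows as the square root of the blocklength $n$ [1]–[4]. In *stealth* communication [5], Alice sends random obfuscation symbols when she has no message, and she can then achieve a positive rate.

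Lentner and Kramer [6] connected these regimes with a coding theorem for vanishing power (VP). Bob and Warren observe binary symmetric channels (BSCs) with crossover probabilities $p,q\in(0,1/2]$. Alice spends energy $an^\alpha$, $0<\alpha<1$, on a codeword, and her obfuscation energy differs from this by at most $k\sqrt n$, where $k$ is set by $q$ and a divergence budget $\delta$. Define
$$\Gamma_r=(1-2r)\log\frac{1-r}{r}.$$
Consider an i.i.d. random code with $M$ messages and $K$ keys, and average over the code. The theorem says that Bob decodes reliably if $n^{-\alpha}\log M$ is below $a\Gamma_p$ by a fixed margin. It also says that Warren's divergence is at most $\delta+o(1)$ if $n^{-\alpha}\log(MK)$ is above $a\Gamma_q$ by a fixed margin.

Earlier proofs of such results analyze Bob and Warren separately, and they adapt each analysis to codewords of low weight. The tools are rescaled Gallager and resolvability exponents in [6], modified typical sets in [4], and, for reliability alone, a variance estimate in [3]. We remove both complications.

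1. A single random coding inequality serves Bob and Warren. Their two bounds follow by subtracting two different terms from it.
2. A concavity argument bounds the result by an expression that depends on the input distribution only through the mutual information. The low weight of the codewords is then used only to evaluate that mutual information.

The proof is self-contained. Its ingredients have precedents, notably in [7]–[10], which we identify where they are used.

Sec. II sets up notation and random codes. Sec. III proves the two inequalities. Sec. IV deduces the theorem and then derives the exponents. Sec. V compares the proof with earlier ones.

## II. Preliminaries

### A. Notation

Logarithms are natural, $\bar r=1-r$, and $H_2$ is the binary entropy function. We write $P^n$ for the $n$-fold product of $P$ and $D(\cdot\|\cdot)$ for informational divergence.

Let $P_{Y|X}$ be a discrete memoryless channel with finite alphabets and positive transition probabilities. Let $P_X$ be any input distribution, $P_Y$ the output distribution, and $I=I(X;Y)$. Define
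$$\ell(x,y)=\frac{P_{Y|X}(y|x)}{P_Y(y)},\qquad \kappa=\max_{x,x',y}\frac{P_{Y|X}(y|x)}{P_{Y|X}(y|x')},$$
and $\ell(x^n,y^n)=\prod_i\ell(x_i,y_i)$. Since $P_Y(y)$ is an average of the values $P_{Y|X}(y|x')$, we have $0<\ell(x,y)\le\kappa$ and
$$\sum_x P_X(x)\,\ell(x,y)=1\quad\text{for every }y. \tag{1}$$
The constant $\kappa$ does not depend on $P_X$. For a BSC$(r)$ with $0<r\le1/2$ it equals $\kappa_r=\bar r/r$.

### B. Random Codes

A random code $\mathcal C$ of size $L$ consists of independent codewords $X^n(1),\dots,X^n(L)$ with distribution $P_X^n$. A uniformly chosen codeword is sent and $Y^n$ is received. Let $P_e$ be the error probability of maximum-likelihood (ML) decoding, averaged over $\mathcal C$, with ties counted as errors. Let
$$\Delta=\mathbb E\,D(P_{Y^n|\mathcal C}\|P_Y^n)=\mathbb E\log\frac{P_{Y^n|\mathcal C}(Y^n|\mathcal C)}{P_Y^n(Y^n)}. \tag{2}$$
By symmetry, both $P_e$ and the last expectation are unchanged if we condition on the index of the codeword sent.

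## III. One Bound for Reliability and Resolvability

### A. Random Coding Bound

For $(X,Y)\sim P_XP_{Y|X}$ and $t\ne0$, define
$$B(t)=\frac{1}{|t|}\,L^{-t}\left(\mathbb E\,\ell(X,Y)^t\right)^n .$$

**Lemma 1.** *We have $P_e\log2\le B(t)$ for $-1\le t<0$, and $\Delta\le B(t)$ for $0<t\le1$.*

*Proof.* Suppose that codeword 1 is sent. Put $\ell_j=\ell(X^n(j),Y^n)$ and $T=\ell_1+\dots+\ell_L$. The other codewords are independent of $(X^n(1),Y^n)$. Given this pair, each of $\ell_2,\dots,\ell_L$ therefore has mean 1 by (1), and Jensen's inequality gives
$$\mathbb E\log T\le\mathbb E\log(\ell_1+L). \tag{3}$$

The ratio in (2) equals $T/L$. Subtracting $\log L$ from (3) yields
$$\Delta\le\mathbb E\log(1+\ell_1/L).$$
We always have $T\ge\ell_1$, and an error implies $T\ge2\ell_1$. Subtracting $\mathbb E\log\ell_1$ from (3) thus yields
$$P_e\log2\le\mathbb E\log(T/\ell_1)\le\mathbb E\log(1+L/\ell_1).$$

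For $u\ge0$ and $0<s\le1$ we have $(1+u)^s\le1+u^s\le e^{u^s}$, so $\log(1+u)\le u^s/s$. With $s=|t|$, each of the two bounds is at most $\mathbb E(\ell_1/L)^t/|t|$ in its range of $t$. This equals $B(t)$ because the pairs $(X_i(1),Y_i)$ are i.i.d. ∎

Step (3) is the one Hou and Kramer use for resolvability [7, Eq. (9)]. Yassaee, Aref and Gohari apply Jensen's inequality to the same sum for decoding [8]. A moment bound of this form for $\Delta$ is due to Hayashi [9].

### B. Removing the Dependence on the Input

**Lemma 2.** *For every $P_X$ and every $t\ge-1$,*
$$\mathbb E\,\ell(X,Y)^t\le1+t(1+t)\kappa^t I .$$

*Proof.* The function $h(u)=u^{1+t}-t(1+t)\kappa^t\,u\log u$ is concave on $(0,\kappa]$, because
$$h''(u)=\frac{1+t}{u}\cdot t\,(u^t-\kappa^t)\le0$$
for either sign of $t$. Let $U=\ell(X,\tilde Y)$, where $\tilde Y\sim P_Y$ is independent of $X$. Since $P_XP_Y\,\ell=P_XP_{Y|X}$, we have
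$$\mathbb E\,U=1,\qquad \mathbb E\,U^{1+t}=\mathbb E\,\ell(X,Y)^t,\qquad \mathbb E[U\log U]=I.$$
The claim is Jensen's inequality $\mathbb E\,h(U)\le h(1)=1$. ∎

Lemma 2 compares a Hellinger divergence with informational divergence when the likelihood ratio is bounded. Such comparisons are known, and Sason and Verdú treat them systematically [10, Sec. IV].

Lemma 2 and $1+x\le e^x$ give, for $0<|t|\le1$,
$$B(t)\le\frac1{|t|}\exp\Big(-t\big[\log L-(1+t)\kappa^t\,nI\big]\Big). \tag{4}$$
The factor $(1+t)\kappa^t$ tends to 1 as $t\to0$ and does not involve $P_X$. Thus (4) is effective however small $I$ is, as long as $nI$ is large.

## IV. Stealth Communication with VP Obfuscation

Bob's channel is a BSC$(p)$ and Warren's is a BSC$(q)$, with $p,q\in(0,1/2]$. Fix $a>0$, $b\ge0$, $0<\alpha<1$ and $0\le\beta<1$. Alice draws code symbols with $P_X(1)=\mu=an^\alpha/n$. Her obfuscation symbols are i.i.d. and equal 1 with probability $\nu=bn^\beta/n$. We take $n$ large enough that $\mu,\nu\le1$. The two inputs induce the distributions $P_Z$ and $P_{Z_o}$ at Warren's output.

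Since $H_2'(r)=\log(\bar r/r)$ and $\mu\to0$, a BSC$(r)$ has
$$nI=n\big[H_2(r+(1-2r)\mu)-H_2(r)\big]=n^\alpha\big(a\Gamma_r+o(1)\big). \tag{5}$$

### A. Uncoded Stealth

Fix $\delta>0$. The energy condition of [6] is
$$|an^\alpha-bn^\beta|\le k\sqrt n,\qquad k=\frac{\sqrt{2q\bar q\,\delta}}{1-2q}, \tag{6}$$
with $k=\infty$ if $q=1/2$. The probabilities $u=P_Z(1)$ and $v=P_{Z_o}(1)$ lie in $[q,\bar q]$, where $x(1-x)\ge q\bar q$. They satisfy $u-v=(1-2q)(\mu-\nu)$. Hence (6) implies
$$nD(P_Z\|P_{Z_o})=n\int_v^u\frac{u-x}{x(1-x)}\,dx\le\frac{n(u-v)^2}{2q\bar q}\le\delta. \tag{7}$$

### B. Coded Stealth

The code $\mathcal C$ has $MK$ independent codewords with distribution $P_X^n$, one for each message and key. The message and key are uniform and independent.

*Alice* sends the codeword of her message and the key.

*Bob* knows the key and applies ML decoding to its $M$ codewords. His error probability $P_e$, averaged over $\mathcal C$, is the same for every message and key.

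*Warren* knows the code but not the key. He must distinguish $P_{Z^n|\mathcal C}$ from $P_{Z_o}^n$.

**Theorem** (Lentner and Kramer [6])**.** *In the setting above, fix $R<a\Gamma_p$ and $R'>a\Gamma_q$. There is a $c>0$ such that the following hold for all sufficiently large $n$.*

*(i) If $\log M\le n^\alpha R$, then $P_e\le e^{-cn^\alpha}$.*

*(ii) If $\log(MK)\ge n^\alpha R'$ and (6) holds, then*
$$\mathbb E\,D(P_{Z^n|\mathcal C}\|P_{Z_o}^n)\le\delta+e^{-cn^\alpha}.$$

*Proof. Reliability:* Fix $t\in(-1,0)$ so close to 0 that $(1+t)\kappa_p^t\,a\Gamma_p>R$. Lemma 1, (4) and (5), applied to Bob's channel with $L=M$, give
$$P_e\log2\le\frac1{|t|}\exp\Big(-|t|\,n^\alpha\big[(1+t)\kappa_p^t\,a\Gamma_p-R-o(1)\big]\Big).$$

*Stealth:* Fix $t\in(0,1)$ so close to 0 that $(1+t)\kappa_q^t\,a\Gamma_q<R'$. The same three statements, applied to Warren's channel with $L=MK$, give
$$\Delta\le\frac1{t}\exp\Big(-t\,n^\alpha\big[R'-(1+t)\kappa_q^t\,a\Gamma_q-o(1)\big]\Big).$$
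Averaged over the code, $Z^n$ has distribution $P_Z^n$. Therefore, as in [5, Eq. (30)],
$$\mathbb E\,D(P_{Z^n|\mathcal C}\|P_{Z_o}^n)=\Delta+\mathbb E\log\frac{P_Z^n(Z^n)}{P_{Z_o}^n(Z^n)}=\Delta+nD(P_Z\|P_{Z_o}), \tag{8}$$
and the last term is at most $\delta$ by (7). Both square brackets have positive limits, which proves the theorem. ∎

In particular, Warren's divergence is eventually below any fixed $\theta>\delta$. Under (6), and for any $0<\xi<1$, we obtain the message and key sizes of [6]:
$$M=\big\lfloor e^{\,n^\alpha(1-\xi)a\Gamma_p}\big\rfloor,\qquad \log K\ge n^\alpha a\,\max\big\{(1+\xi)\Gamma_q-(1-\xi)\Gamma_p,\;0\big\}.$$
Rounding lowers $\log M$ by at most $\log2$, which the margin $\xi$ absorbs. If $p=1/2$ then $M=1$, and if $q=1/2$ the divergence is zero, so the corresponding requirement is trivial. Shorter messages can be padded with a random dummy index.

### C. Exponents

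The theorem is now proved. The analysis in [6] also provides explicit exponents, and we show that Lemma 1 gives these as well. They are expressed through
$$\hat E_0(\rho,r)=(1+\rho)\,a\,\Big(\bar r^{\frac1{1+\rho}}-r^{\frac1{1+\rho}}\Big)\Big(\bar r^{\frac\rho{1+\rho}}-r^{\frac\rho{1+\rho}}\Big).$$

**Proposition.** *Under the hypotheses of (i), for each fixed $0<\rho\le1$,*
$$P_e\le\exp\Big(-n^\alpha\big[\hat E_0(\rho,p)-\rho R-o(1)\big]\Big). \tag{9}$$
*Under the hypotheses of (ii), for each fixed $-1/2\le\rho<0$,*
$$\mathbb E\,D(P_{Z^n|\mathcal C}\|P_{Z_o}^n)\le\delta+\exp\Big(-n^\alpha\Big[\frac{\hat E_0(\rho,q)-\rho R'}{1+\rho}-o(1)\Big]\Big). \tag{10}$$

*Proof.* Write $V_x(y)$ for the transition probabilities of a BSC$(r)$. The bound on $P_e$ in Lemma 1 uses only that $\ell$ is positive, satisfies (1), and orders the codewords by likelihood. Following Gallager [11, Ch. 5], we may therefore replace $\ell$ in that bound by
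$$\ell_\lambda(x,y)=\frac{V_x(y)^\lambda}{(1-\mu)V_0(y)^\lambda+\mu V_1(y)^\lambda},\qquad\lambda>0.$$
The choice $\lambda=1$ returns $\ell$. Differentiating at $\mu=0$ gives
$$\mathbb E\,\ell_\lambda(X,Y)^t=\sum_y\frac{(1-\mu)V_0(y)^{1+\lambda t}+\mu V_1(y)^{1+\lambda t}}{\big[(1-\mu)V_0(y)^\lambda+\mu V_1(y)^\lambda\big]^t}=1+\mu\big[g(\lambda t)-t\,g(\lambda-1)+o(1)\big],$$
where $g(s)=\bar r^{1+s}r^{-s}+r^{1+s}\bar r^{-s}-1$.

Put $s=-\rho/(1+\rho)$. Multiplying out the definition of $\hat E_0$ shows that $\hat E_0(\rho,r)=-(1+\rho)\,a\,g(s)$.

For Bob, take $\lambda=1+s$ and $t=-\rho$. Then $\lambda t=\lambda-1=s$, the coefficient of $\mu$ is $(1+\rho)g(s)$, and Lemma 1 gives (9).

For Warren, take $\lambda=1$ and $t=s\in(0,1]$. The coefficient of $\mu$ is $g(s)$, so Lemma 1 bounds $\Delta$ with exponent $sR'-a\,g(s)$. Together with (7) and (8), this gives (10). ∎

Optimizing (9) over $\rho$ gives the modified Gallager exponent of [6]. The decay rate in the resolvability bound of [6] is the supremum of $\hat E_0(\rho,q)-\rho R'$ over $-1/2\le\rho\le0$. The exponent in (10) has the additional factor $1/(1+\rho)>1$.

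## V. Discussion

The proof in [6] starts from Gallager's bound for Bob and computes a rescaled limit of his function $E_0$. For Warren, it modifies a resolvability lemma from [7], [12] and controls a cross term with Pinsker's inequality. Here (3) replaces both coding bounds, and Lemma 2 replaces the limit and its differentiation in $\rho$. The cross term has mean zero, as (8) shows. The bound (7) also has no remainder term. This matters for $\alpha>1/2$, where $n\mu^2$ is unbounded.

Hou and Kramer [7] follow their Jensen step with a split into typical and atypical sequences. Bloch [4] explains why the usual Hoeffding estimate fails at low weight, and he introduces modified typical sets for this reason. Wang, Wornell and Zheng [3] instead combine an information-spectrum bound with Chebyshev's inequality and a low-weight variance estimate, and they leave the key length unrestricted. Recent work on covert broadcasting also uses the information-spectrum method [13]. Error exponents for covert communication were studied in [14].

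One could shorten these proofs by quoting the one-shot bounds of Gallager [11] and Hayashi [9]. That route still contains two random coding arguments, each followed by an expansion in the power and then in the exponent parameter. The proof in Sec. IV-B has one random coding argument, and its only expansion is the derivative of $H_2$ in (5).

Two remarks on the hypotheses remain. First, [6] formally admits the boundary values $\alpha=0$, $p=0$ and $q=0$.

- For $\alpha=0$, the bounds in [6] do not decay, and $P_e$ need not vanish. With $M=2$, both codewords are all-zero with probability tending to $e^{-2a}$.
- For $p=0$, an error means that the transmitted codeword is repeated among Bob's $M$ codewords. This is a tie, and hence an error, for every $p>0$ too. Since $\Gamma_p\to\infty$ as $p\to0$, part (i) holds for every finite $R$.
- For $q=0$, we have $\Gamma_q=\infty$, so part (ii) asserts nothing.

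Second, Sec. III does not use symmetry or binary alphabets. Fix any finite channel with positive transition probabilities, any $0<\xi<1$, and any sequence of input distributions with $nI\to\infty$. Lemma 1 and (4) show that $P_e\to0$ if $\log L\le(1-\xi)nI$, and that $\Delta\to0$ if $\log L\ge(1+\xi)nI$. The same argument thus covers constant power as well as energies that grow arbitrarily slowly.

## References

[1] B. A. Bash, D. Goeckel, and D. Towsley, "Limits of reliable communication with low probability of detection on AWGN channels," *IEEE J. Sel. Areas Commun.*, vol. 31, no. 9, 2013.

[2] P. H. Che, M. Bakshi, and S. Jaggi, "Reliable deniable communication: Hiding messages in noise," in *Proc. IEEE Int. Symp. Inf. Theory*, 2013.

[3] L. Wang, G. W. Wornell, and L. Zheng, "Fundamental limits of communication with low probability of detection," *IEEE Trans. Inf. Theory*, vol. 62, no. 6, 2016.

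[4] M. R. Bloch, "Covert communication over noisy channels: A resolvability perspective," *IEEE Trans. Inf. Theory*, vol. 62, no. 5, 2016.

[5] J. Hou and G. Kramer, "Effective secrecy: Reliability, confusion and stealth," in *Proc. IEEE Int. Symp. Inf. Theory*, 2014; arXiv:1311.1411.

[6] D. Lentner and G. Kramer, "Stealth communication with vanishing power over binary symmetric channels," arXiv:2005.06313, 2020.

[7] J. Hou and G. Kramer, "Informational divergence approximations to product distributions," in *Proc. Canadian Workshop Inf. Theory*, 2013; arXiv:1302.0215.

[8] M. H. Yassaee, M. R. Aref, and A. Gohari, "A technique for deriving one-shot achievability results in network information theory," arXiv:1303.0696, 2013.

[9] M. Hayashi, "Exponential decreasing rate of leaked information in universal random privacy amplification," *IEEE Trans. Inf. Theory*, vol. 57, no. 6, 2011.

[10] I. Sason and S. Verdú, "$f$-divergence inequalities," *IEEE Trans. Inf. Theory*, vol. 62, no. 11, 2016; arXiv:1508.00335.

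[11] R. G. Gallager, *Information Theory and Reliable Communication*. Wiley, 1968.

[12] M. Hayashi, "General nonasymptotic and asymptotic formulas in channel resolvability and identification capacity and their application to the wiretap channel," *IEEE Trans. Inf. Theory*, vol. 52, no. 4, 2006.

[13] Y. Steinberg and M. Wigger, "Covert capacity of degraded broadcast channels," arXiv:2605.09353, 2026.

[14] M. Tahmasbi, M. R. Bloch, and V. Y. F. Tan, "Error exponent for covert communications over discrete memoryless channels," in *Proc. IEEE Inf. Theory Workshop*, 2017.
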